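\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf
A short convergence proof for formation control with local
measurements and consistent initial angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Li, Xia, Sun and Xie proposed a controller that steers planar
agents into a pattern rotating around a target. They assume that the
sensing graph has a directed spanning tree, that one gain exceeds an
explicit threshold, and that no agent starts at the target. We give a
short, self-contained proof of their convergence theorem. The inequality
$\tanh s\le e^s-1$ turns the angular dynamics into a linear differential
inequality on pairs of agents, and one explicit barrier then gives
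exponential convergence. No consensus theorem, invariance principle,
nonsmooth analysis or spectral theory is used. The original proof
tacitly takes the branches of the initial angles to be consistent around
the cycles of the graph. We show that this is necessary as well as
sufficient, so our proof covers every case in which the theorem is true.
The same form of barrier proves their local sampled-data theorem, for a
static target and commands held in the local frame, under their bound on
the sampling period.
\end{abstract}

\section{Introduction}\label{se:intro}

Robots that surround a target often have no shared coordinate frame.
Building on the limit-cycle design of \cite{WaXi17}, Wang, Li, Xia, Sun
and Xie \cite{Wa19} gave a controller that needs none. Their main
result, \cite[Theorem~1]{Wa19}, is that for a large enough gain it
produces any admissible pattern around a static or moving target,
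whenever the sensing graph has a directed spanning tree. They treat the
distances to the target with two Lyapunov functions and Barbalat's
lemma. For the angles they quote the nonlinear consensus theorem of
\cite{LiChLu09}, and in the sampled-data case the linear one of
\cite{ReBe05}.

The main difficulty lies in this quoted step. The usual Lyapunov
function on a directed graph, $\max_i\xi_i-\min_i\xi_i$, is not smooth
and need not decrease strictly. The standard proofs therefore have two
stages. First one shows that this function does not increase, which
confines the trajectory. Then a separate argument forces it to zero. In
\cite{LiFrMa05} the tools are nonsmooth analysis and the invariance
principle. In \cite{Mo04}, estimates are carried from the root to one
new agent at a time, which gives a contraction over a time window that
is then iterated. The recent paper \cite{CiCoPi26} likewise propagates
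Gronwall estimates along paths. These works treat more general systems
than ours, but both stages remain when their methods are specialized to
the present one.

A second difficulty is that angles are defined only modulo $2\pi$. The
proof in \cite{Wa19} writes the angular errors as differences
$\xi_j-\xi_i$ of real numbers. We call such errors \emph{consistent}.
For any initial positions, the branches of the initial angles can be
chosen so that this holds. However, the problem statement of \cite{Wa19}
puts these angles in $[0,2\pi)$, and with that choice the theorem can
fail. The obstruction is a winding number, as is familiar from
oscillator networks \cite{Ja19}.

Our aim is a proof that needs only elementary calculus. The
contributions are as follows. First, we replace both stages of the
consensus argument by one comparison of derivatives at one instant
(Lemma~\ref{le:key}). It needs no prior bound on the trajectory and no
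induction along paths, and it gives an exponential rate independent of
the initial state. The radial equation is simply integrated. Second, we
show that the formation is reached exactly when the initial errors are
consistent. Third, a discrete version of the barrier proves the local
sampled-data result \cite[Theorem~2]{Wa19} for a static target, with
commands held in the local frame.

The controller, its polar form and the reduction to consensus are from
\cite{Wa19}. Our tools are also classical. The two substitutions are of
Bernoulli and Cole--Hopf type. Examining the first time at which a
two-point bound fails is standard for parabolic equations, see e.g.\
\cite{KiNaVo07}. Passing to pairs of nodes is Doeblin's independent
coupling \cite{Li92}. Geometric weights, there attached to the sorted
states, are used for consensus in \cite{HeTs13}. What we have not seen
elsewhere is the combination of the inequality (\ref{eq:pair}) with the
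barrier (\ref{eq:barrier}).

Section~\ref{se:problem} sets up the problem.
Section~\ref{se:continuous} proves the main theorem, and
Section~\ref{se:sampled} its sampled-data counterpart.
Section~\ref{se:examples} gives two examples that explain the
restrictions above, and Section~\ref{se:conclusions} concludes.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm and
$\|\cdot\|_\infty$ the maximum norm. The sign $\equiv$ means equality
modulo $2\pi$.

\section{Problem formulation and preliminaries}\label{se:problem}

We recall the model of \cite{Wa19} and record a few elementary facts.

\subsection{Problem formulation}

Agents $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, and a target $0$ move in
$\mathbb R^2$ according to
\begin{equation}\label{eq:model}
 \dot{\mathbf p}_i=\mathbf u_i,\qquad \dot{\mathbf p}_0=\mathbf v_0(t).
\end{equation}
An edge $(j,i)$ of the fixed graph $\mathbb G=(\mathcal V,\mathcal E)$
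means that $i$ senses $j$. It has a weight $a_{ij}>0$, and $a_{ij}=0$
when there is no such edge. Put
\[
 a=\min_{(j,i)\in\mathcal E}a_{ij},\qquad D=\max_i\sum_j a_{ij}.
\]
Write $\mathbf p_i-\mathbf p_0=\rho_i[\cos\alpha_i,\sin\alpha_i]^T$ with
$\rho_i>0$ and $\alpha_i(t)\in\mathbb R$ continuous. The \emph{local
frame} of agent $i$ has the axes $[\cos\alpha_i,\sin\alpha_i]^T$ and
$[-\sin\alpha_i,\cos\alpha_i]^T$. A superscript $i$ denotes components
in this frame.

On each edge $(j,i)$, agent $i$ tracks a continuous real angle
$\hat\alpha_{ij}(t)\equiv\alpha_j(t)-\alpha_i(t)$. We allow any branch
for $\hat\alpha_{ij}(0)$, including the one in $[0,2\pi)$.

\begin{definition}[Admissible formation \cite{Wa19}]
Radii $R_i>0$ and spacings $d_{ij}\in[0,2\pi)$ are \emph{admissible} if
there are $d_1,\dots,d_N$ with $d_{ij}\equiv d_j-d_i$ on every edge. The
formation is \emph{reached} if $\rho_i\to R_i$ for every agent and
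\[
 \theta_{ij}:=\hat\alpha_{ij}-d_{ij}\to0
\]
on every edge, as $t\to\infty$.
\end{definition}

\begin{definition}[Consistency]
The error vector $\theta=(\theta_{ij})$ is \emph{consistent} if it lies
in the linear space
\[
 \mathcal S=\{(x_j-x_i)_{(j,i)\in\mathcal E}:x\in\mathbb R^N\}.
\]
\end{definition}

\medskip
For arbitrary initial positions, the branches
\begin{equation}\label{eq:branch}
 \hat\alpha_{ij}(0)=d_{ij}+(\alpha_j(0)-d_j)-(\alpha_i(0)-d_i)
\end{equation}
make $\theta(0)$ consistent. These are the branches used implicitly in
the proof of \cite[Theorem~1]{Wa19}.

\subsection{Preliminaries}\label{se:prelim}

Throughout, $\mathbb G$ has a directed spanning tree. Number the agents
in order of their depth in it. Then
\begin{equation}\label{eq:parent}
 \text{each $i\ge2$ has a parent $i'<i$, and $a_{ii'}\ge a$.}
\end{equation}
We also need the inequality
\begin{equation}\label{eq:tanh}
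 \tanh s\le e^s-1\qquad(s\in\mathbb R).
\end{equation}
It holds because the right side minus the left side equals
$(e^s-1)^2/(2\cosh s)$.

\section{Control law in local frame}\label{se:continuous}

\subsection{The controller}

For constants $\lambda,\gamma>0$, $\mu\ne0$ and $c$, the controller of
\cite{Wa19} is
\begin{align}
 \mathbf u_i^i&=\lambda\rho_if_i
 \begin{bmatrix}\gamma(R_i^2-\rho_i^2)\\ \mu\end{bmatrix}
 +\mathbf v_0^i,\label{eq:control}\\
 f_i&=c+\mu\sum_{j:(j,i)\in\mathcal E}a_{ij}\tanh\theta_{ij}.
 \label{eq:f}
\end{align}
Note that $m\le f_i\le M$, where $m=c-|\mu|D$ and $M=c+|\mu|D$. We write
$\kappa=\lambda\mu^2>0$.

\subsection{Closed-loop dynamics}

The local components of $\dot{\mathbf p}_i-\dot{\mathbf p}_0$ are
$\dot\rho_i$ and $\rho_i\dot\alpha_i$. The target's velocity therefore
cancels, leaving
\begin{align}
 \dot\rho_i&=\lambda\gamma f_i\,\rho_i(R_i^2-\rho_i^2),\label{eq:rho}\\
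 \dot\alpha_i&=\lambda\mu f_i.\label{eq:alpha}
\end{align}

\subsection{Analysis of convergence}

The following lemma is the core of the proof. Set
\[
 \varepsilon=\frac{a}{3D}\le\frac13,\qquad
 \sigma=\kappa D\varepsilon^{2N}.
\]

\begin{lemma}\label{le:key}
Assume (\ref{eq:parent}). For every solution of
\begin{equation}\label{eq:xi}
 \dot\xi_i=\kappa\sum_k a_{ik}\tanh(\xi_k-\xi_i),\qquad i\in\mathcal V,
\end{equation}
there is a $B$ such that $|\xi_i(t)-\xi_j(t)|\le Be^{-\sigma t}$ for all
$i,j$ and all $t\ge0$.
\end{lemma}

\begin{proof}
Let $z_{ij}=e^{\xi_i-\xi_j}-1$ for $i,j\in\mathcal V$. Differentiate,
and apply (\ref{eq:tanh}) to $\tanh(\xi_k-\xi_i)$ and to
$-\tanh(\xi_k-\xi_j)=\tanh(\xi_j-\xi_k)$. This gives
\begin{equation}\label{eq:pair}
 \dot z_{ij}\le\kappa\sum_k
 \big[a_{ik}(z_{kj}-z_{ij})+a_{jk}(z_{ik}-z_{ij})\big].
\end{equation}
Put $b(t)=Be^{-\sigma t}$, with $B>0$ so large that
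\begin{equation}\label{eq:barrier}
 z_{ij}(t)<b(t)\,(1-\varepsilon^{i+j})\quad\text{for all }i,j
\end{equation}
holds at $t=0$. Since $\xi_i-\xi_j\le z_{ij}$, it suffices to show that
(\ref{eq:barrier}) holds for all $t$.

Otherwise, consider the first time at which it fails. At that time all
the inequalities hold with $\le$, and some pair $(i,j)$ attains
equality. This $z_{ij}$ meets its bound from below, so
\begin{equation}\label{eq:contact}
 \dot z_{ij}\ge-\sigma b\,(1-\varepsilon^{i+j})>-\sigma b.
\end{equation}
Since $z_{11}=0$, we have $(i,j)\ne(1,1)$, so $i$ or $j$ has a parent.
Inserting the bounds on $z_{kj},z_{ik}$ and the value of $z_{ij}$ into
(\ref{eq:pair}) gives
\begin{align*}
 \dot z_{ij}
 &\le\kappa b\,\varepsilon^{i+j}\sum_k
 \big[a_{ik}(1-\varepsilon^{k-i})+a_{jk}(1-\varepsilon^{k-j})\big]\\
 &\le\kappa b\,\varepsilon^{i+j}\,(2D-a/\varepsilon)\\
 &=-\kappa D\varepsilon^{i+j}\,b\;\le\;-\sigma b .
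\end{align*}
In the second line we dropped every negative term except that of one
parent, which is at most $-a/\varepsilon$ by (\ref{eq:parent}). This
contradicts (\ref{eq:contact}).
\end{proof}

\medskip
We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $\mathbb G$ have a directed spanning tree, let the formation be
admissible, and let $c>|\mu|D$. Suppose that no agent starts at the
target, which may be static or moving. Under
(\ref{eq:control})--(\ref{eq:f}) the following hold.

i) The solution exists for all $t\ge0$, no agent meets the target, and
$\rho_i\to R_i$ exponentially.

ii) The formation is reached if and only if $\theta(0)$ is consistent.
In that case $\theta(t)=O(e^{-\sigma t})$, and each
$\alpha_i(t)-\lambda\mu ct$ has a limit.

In particular, with the branches (\ref{eq:branch}) the formation is
reached from all such initial positions.
\end{theorem}

\begin{proof}
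By continuity, $\theta_{ij}-(\alpha_j-\alpha_i)$ is constant in time.
Hence (\ref{eq:alpha}) is a globally Lipschitz system in the angles
alone, and it has a solution for all $t\ge0$.

i) By (\ref{eq:rho}), $y_i=R_i^2/\rho_i^2-1$ satisfies the linear
equation $\dot y_i=-2\lambda\gamma R_i^2f_i\,y_i$. Thus
\[
 y_i(t)=y_i(0)\exp\Big(-2\lambda\gamma R_i^2\int_0^tf_i(s)\,ds\Big).
\]
As $f_i\ge m>0$, the radius $\rho_i$ stays between $\rho_i(0)$ and $R_i$
and tends to $R_i$ exponentially.

ii) Suppose that $\theta_{ij}(0)=x_j-x_i$ on every edge, and put
\begin{equation}\label{eq:defxi}
 \xi_i(t)=x_i+\alpha_i(t)-\alpha_i(0)-\lambda\mu ct.
\end{equation}
Then $\theta_{ij}=\xi_j-\xi_i$ for all $t$, and (\ref{eq:alpha}) becomes
(\ref{eq:xi}). Lemma~\ref{le:key} gives $\theta=O(e^{-\sigma t})$. It
follows that $\dot\xi_i=O(e^{-\sigma t})$, so $\xi_i$ converges.

Conversely, $\theta(0)-\theta(t)$ always lies in the closed set
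$\mathcal S$. So $\theta(t)\to0$ forces $\theta(0)\in\mathcal S$.
\end{proof}

\medskip
There are two cases in which consistency is automatic. Given $\theta$,
define $x_1=0$ and $x_i=x_{i'}-\theta_{ii'}$ for $i\ge2$. Then
$\theta_{ij}=x_j-x_i$ on the tree edges, so $\theta$ is consistent if
$\mathbb G$ is itself a directed tree. For a general $\mathbb G$,
admissibility gives $x_i\equiv(\alpha_i-d_i)-(\alpha_1-d_1)$, so
$\theta_{ij}\equiv x_j-x_i$ on every edge. Following the undirected tree
path from $i$ to $j$ gives
\begin{equation}\label{eq:path}
 |x_j-x_i|\le(N-1)\|\theta\|_\infty .
\end{equation}
Hence $\theta$ is also consistent whenever $\|\theta\|_\infty<2\pi/N$.

\section{Sampled-data control law in local frame}\label{se:sampled}

This section is not needed for Theorem~\ref{th:main}. It shows that the
same form of barrier proves the second theorem of \cite{Wa19}.

\subsection{The sampled-data controller}

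Let the target be static and let $h>0$ be the sampling period.
Quantities written without a time argument are evaluated at the sampling
instant $nh$. For $t=nh+\tau$, $0\le\tau<h$, the command of
\cite[(15)]{Wa19}, expressed in the current local frame, is
\begin{equation}\label{eq:sd}
 \mathbf u_i^i(t)=r_i(t)
 \begin{bmatrix}g_i\\ \lambda\mu f_i\end{bmatrix},\quad
 g_i=\lambda\gamma f_i(R_i^2-\rho_i^2).
\end{equation}
Here $r_i$ is the distance to the target. It is not specified in
\cite{Wa19} whether this factor is sampled, so we treat three models.

(a) If $r_i(t)=\rho_i(t)$, then
\[
 \rho_i(t)=\rho_ie^{\tau g_i},\qquad
 \alpha_i(t)=\alpha_i+\tau\lambda\mu f_i .
\]

(b) If $r_i(t)=\rho_i(nh)$, then for $h|g_i|<1$
\[
 \rho_i(t)=\rho_i(1+\tau g_i),\quad
 \alpha_i(t)=\alpha_i+\int_0^\tau\frac{\lambda\mu f_i\,ds}{1+sg_i}.
\]

(c) The recursion \cite[(18)--(19)]{Wa19}, which is the system analyzed
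there, takes the radius from (b) and the angle from (a).

Let $\Delta_i=\rho_i-R_i$. In all three models, as $\Delta_i\to0$,
\begin{align}
 \Delta_i(t)&=(1-2\tau\lambda\gamma R_i^2f_i)\Delta_i+O(\Delta_i^2),
 \label{eq:sdrho}\\
 \alpha_i(t)&=\alpha_i+\tau\lambda\mu f_i+O(|\Delta_i|),
 \label{eq:sdalpha}
\end{align}
uniformly for $\tau\in[0,h]$ and $f_i\in[m,M]$.

\subsection{Analysis of convergence}

For $0<\delta\le1$, put $\eta=\delta^2/2$ and define the seminorm
\[
 |x|_*=\max_{i,j}\frac{|x_i-x_j|}{1-\eta^{i+j}} .
\]

\begin{lemma}\label{le:discrete}
Let $P$ be a row-stochastic matrix with $P_{ii}\ge\delta$ for all $i$
and $P_{ii'}\ge\delta$ for all $i\ge2$. Then
$|Px|_*\le(1-\eta^{2N})|x|_*$.
\end{lemma}

\begin{proof}
Let $i>j$. Then
\begin{align*}
 |(Px)_i-(Px)_j|
 &\le\sum_{k,l}P_{ik}P_{jl}\,|x_k-x_l|\\
 &\le|x|_*\Big(1-\sum_{k,l}P_{ik}P_{jl}\,\eta^{k+l}\Big).
\end{align*}
The term $(k,l)=(i',j)$ of the last sum is at least
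$\delta^2\eta^{i+j-1}=2\eta^{i+j}$. Finally,
$1-2\eta^{i+j}\le(1-\eta^{2N})(1-\eta^{i+j})$.
\end{proof}

\medskip
The seminorm depends on $\delta$ and on the numbering. Some such
dependence is unavoidable. For $N>2$, no single submultiplicative
consensus seminorm makes all rooted stochastic matrices with positive
diagonal into contractions \cite{OfMo26}.

\begin{theorem}\label{th:sd}
Let $\mathbb G$ have a directed spanning tree, let the formation be
admissible, let the target be static, and let $c>|\mu|D$. Suppose that
\begin{equation}\label{eq:h}
 0<h<\min\Big(\frac1{2\lambda\gamma M\max_iR_i^2},\,
 \frac1{\kappa D}\Big).
\end{equation}
Then the formation is locally exponentially stable in each of the models
(a)--(c). That is, there are $C_0,\beta>0$ such that
$E(t)=\|\Delta(t)\|_\infty+\|\theta(t)\|_\infty$ satisfies
$E(t)\le C_0e^{-\beta t}E(0)$ whenever $E(0)$ is small enough.
\end{theorem}

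\begin{proof}
Take $\delta=\min(1-h\kappa D,\,h\kappa a/2)>0$. For small $E(0)$ the
vector $\theta(0)$ is consistent, so (\ref{eq:defxi}) defines $\xi$ with
$\theta_{ij}=\xi_j-\xi_i$ at all times. By (\ref{eq:path}),
$\|\theta\|_\infty\le|\xi|_*\le2N\|\theta\|_\infty$.

Let a superscript $+$ denote the value at $(n+1)h$. By
(\ref{eq:sdalpha}), $\xi^+=P\xi+O(\|\Delta\|_\infty)$, where $P$ has
unit row sums and
\[
 P_{ij}=h\kappa a_{ij}\frac{\tanh(\xi_j-\xi_i)}{\xi_j-\xi_i}
 \qquad(j\ne i).
\]
The quotient is read as $1$ when $\xi_j=\xi_i$. If $|\xi|_*\le1$, it
lies in $[1/2,1]$, and Lemma~\ref{le:discrete} applies. By (\ref{eq:h})
and $0<m\le f_i\le M$, the factors $1-2h\lambda\gamma R_i^2f_i$ in
(\ref{eq:sdrho}) lie in a fixed compact subset of $(0,1)$. So there are
$q\in(0,1)$ and $C>0$ such that, for small errors,
\[
 \|\Delta^+\|_\infty\le q\|\Delta\|_\infty,\qquad
 |\xi^+|_*\le q|\xi|_*+C\|\Delta\|_\infty .
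\]
Hence $W=|\xi|_*+\frac{2C}{1-q}\|\Delta\|_\infty$, which is comparable
to $E$, satisfies $W^+\le\frac{1+q}2W$ when it is small. It therefore
stays small and decays geometrically. Between samples,
(\ref{eq:sdrho})--(\ref{eq:sdalpha}) and $f_i-c=O(\|\theta\|_\infty)$
give $E(nh+\tau)=O(E(nh))$.
\end{proof}

\section{Examples}\label{se:examples}

Two exact computations show why the theorems are stated as they are.

\emph{Branches in $[0,2\pi)$ can be inconsistent.} Take $N=3$ with
$a_{12}=a_{23}=a_{31}=1$ and no other edges. (The numbering by depth
plays no role here.) The spacings $d_{12}=d_{23}=d_{31}=2\pi/3$ are
admissible. Start from $(\alpha_1,\alpha_2,\alpha_3)=(0,4\pi/3,2\pi/3)$.
The branches in $[0,2\pi)$ are
$\hat\alpha_{12}=\hat\alpha_{23}=\hat\alpha_{31}=4\pi/3$. All agents
then turn at the same speed, and every angular error equals $2\pi/3$
forever. So \cite[Theorem~1]{Wa19} is false if this choice of branches
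is taken literally. The failure persists for nearby initial positions,
because the errors still sum to $2\pi$. If $\hat\alpha_{31}(0)$ is
lowered by $2\pi$, the errors sum to zero, and Theorem~\ref{th:main}
gives convergence from the same positions.

\emph{The command cannot be held in the global frame.} Suppose that each
agent keeps its global velocity constant between samples, as in
\cite[(16)]{Wa19}. Starting in the desired formation, it moves along a
tangent to its circle, so
\[
 \|\mathbf p_i(h)-\mathbf p_0\|=R_i\sqrt{1+(h\lambda\mu c)^2}>R_i .
\]
Thus the formation is not invariant for any $h>0$. This model is not
equivalent to the recursion (c), and Theorem~\ref{th:sd} does not extend
to it.

\section{Conclusions}\label{se:conclusions}

For consistent initial angles, the continuous-time theorem of
\cite{Wa19} follows from one scalar linear equation for each radius and
one barrier for the angles. For inconsistent initial angles the
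formation is never reached. The same form of barrier gives the local
sampled-data theorem for a static target and commands held in the local
frame. We chose the rate $\sigma$ to keep the proof short, and it is
very conservative. We have not addressed how agents on a graph with
cycles can select consistent branches by local means.

\end{document}
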